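# Convergence of stochastic learning with binary synapses: sharp exponents for the network size

Claude

*Autonomous unpublished manuscript*

A neuron with binary synapses can be trained by overwriting a small random fraction of its active synapses whenever its response is unsatisfactory. Senn and Fusi gave a convergence theorem for this rule. For patterns separated with margin $\epsilon$, their estimates allow order $\epsilon^{-12}$ updates and become informative at order $\epsilon^{-52}$ neurons. We analyze the same rule with fixed global inhibition, thresholds scaled by a factor of order $\epsilon$, and transition probabilities of order $\epsilon^2$. We prove that $N=O(\epsilon^{-4}\ln p)$ neurons suffice for any $p$ such patterns. In a recurrent network in which the task of every neuron has margin $\epsilon$, $N=O(\epsilon^{-6})$ suffices for any number of patterns. From any initial state, and even if the order of presentation reacts to the synapses, a neuron makes $O(\epsilon^{-4})$ updates except with probability $2e^{-N/2}$. A balanced random initial state lowers this to $O(\epsilon^{-2})$ updates with high probability. For small $\epsilon$, the first network size is necessary in the worst case up to a constant factor when $p\ge\epsilon^{-15}$, and the second up to a power of $\ln(1/\epsilon)$. Below these sizes we construct tasks which have binary solutions, but on which the rule needs superpolynomially many updates for every choice of rates and thresholds.

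## I. INTRODUCTION

A synapse with two states cannot accumulate small corrections. It can imitate them by changing its state with a small probability, so that a large population of synapses drifts slowly [1,2]. Senn and Fusi [3] combined this mechanism with the stopping condition of the perceptron, building on their analysis of bounded analog synapses [4]. Their theorem asserts that a large recurrent network learns any set of patterns which is linearly separable with margin $\epsilon$ at every neuron.

The guarantee is far from the $O(\epsilon^{-2})$ updates of the classical perceptron [5]. With its largest admissible parameters, the theorem of [3] uses a transition probability $q$ of order $\epsilon^8$ and allows $n_o\sim\epsilon^{-12}$ updates. The bound on the failure probability at the end of its proof is of order $n_o/(q^5N)\sim\epsilon^{-52}/N$. The difficulty is that the stopping condition selects patterns according to the current synaptic noise, so the synapses are not independent.

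We know of no sharper published worst-case analysis of this rule. Directed drift [6] and the algorithms of [7–9] were designed for random patterns, and the latter use off-line computation or hidden synaptic variables. Guarantees for randomly rounded gradient descent [10,11] contain an error term set by the spacing of the weight grid, which is not small for a single bit.

Here we leave the rule unchanged and determine how the required network size depends on the margin. For fixed inhibition, order $\epsilon^{-4}\ln p$ neurons suffice for $p$ separable patterns. Order $\epsilon^{-6}$ neurons suffice for the arbitrarily large, componentwise separable sets considered in [3]. The transition probability can be of order $\epsilon^2$, the number of updates is then $O(\epsilon^{-4})$, and the failure probability is exponentially small in $N$. Lower bounds show that neither exponent in the network size can be reduced.

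Section II defines the model. We state the convergence theorem in Sec. III A and explain its proof in Sec. III B. Section III C gives the lower bounds, and Sec. III D treats patterns which are not separable. Appendix A proves the lower bounds, and Appendix B proves the convergence theorem.

## II. MODEL

### A. Network model

A neuron receives $N$ inputs through synapses $J\in\{0,1\}^N$ and is subject to a global inhibition $g\in(0,1)$. We write $\bar g=\min\{g,1-g\}$ and $u=J-g\mathbf 1$. A pattern $\xi\in\{0,1\}^N$ evokes the current $h=\xi\cdot u/N$.

A *task* is a nonempty set $\mathcal C$ of $p$ patterns with desired outputs $z(\xi)\in\{0,1\}$. Given a threshold $\theta_o$ and a learning margin $\delta_o\ge0$, the task is learned when every pattern satisfies

$$
h>\theta_o+\delta_o\ \text{ if } z=1,\qquad h<\theta_o-\delta_o\ \text{ if } z=0. \tag{1}
$$

The task is *$\epsilon$-separable with threshold $\theta$* if some $S\in\mathbb R^N$ with $\|S\|^2\le N$ satisfies $\xi\cdot S>(\theta+\epsilon)N$ when $z=1$ and $\xi\cdot S<(\theta-\epsilon)N$ when $z=0$. Here $\|\cdot\|$ is the Euclidean norm. We add *with bounded weights* if $S\in[-1,1]^N$. This stronger assumption is the one made in [3].

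In a recurrent network of $N$ neurons, neuron $i$ has the desired output $\xi_i$, and its input is $\xi$ with the $i$th entry set to zero. A set of patterns is *componentwise $\epsilon$-separable* if all $N$ tasks are $\epsilon$-separable, each with its own $S^{(i)}$ and $\theta_i$.

### B. Stochastic learning rule

A presented pattern which satisfies (1) changes nothing. Any other pattern triggers an *update*,

$$
J_j\ \to\ J_j+\zeta_j\,\xi_j\,(z-J_j). \tag{2}
$$

The $\zeta_j\in\{0,1\}$ are fresh independent random variables, with mean $q^+$ if $z=1$ and $q^-$ if $z=0$. This is the rule of [3].

### C. Presentation of the patterns

The next pattern may be chosen from $\mathcal C$ with full knowledge of the past, including the synaptic states. Let $n$ be the total number of updates that the neuron ever makes. If the patterns come in cycles which cover $\mathcal C$, a cycle without an update certifies (1). Learning is then complete after at most $n$ cycles.

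We call the initial state *balanced* if the $J_j$ are independent with mean $g$.

## III. RESULTS

### A. Learning separable patterns in networks of moderate size

We measure the size of a set of patterns by its Rademacher width

$$
R(\mathcal C)=\frac1N\,\mathbb E\max_{\xi\in\mathcal C}\ \sigma\cdot\xi ,
$$

where $\sigma$ is uniform on $\{\pm1\}^N$. This is the mean of the largest current that a random weight vector produces.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\epsilon\le1$, $\delta\ge0$ and $g\in(0,1)$, and choose*

$$
0<\varrho\le\bar g\epsilon/5,\qquad \kappa=\bar g\varrho\epsilon,\qquad 0<q^\pm\le\kappa/16,\qquad q=\min\{q^+,q^-\}.
$$

*Let the task of a neuron be $(\epsilon+\delta)$-separable with threshold $\theta$, and set $\theta_o=\varrho\theta$ and $\delta_o=\varrho\delta$. Assume one of the following:*

*(i) $N\ge32\ln(2p)/\kappa^2$.*

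*(ii) $N\ge256/\kappa^2$ and $R(\mathcal C)\le c_0\kappa$.*

*(iii) $N\ge C_0/(\epsilon\kappa)^2$, and the neuron belongs to a recurrent network whose set of patterns, of any size, is componentwise $(\epsilon+\delta)$-separable.*

*Then, for every order of presentation and every initial state,*

$$
\mathcal P\{n\ge 4/(q\kappa)\}\le 2e^{-N/2}. \tag{3}
$$

*For a balanced initial state,*

$$
\mathcal P\{n\ge 4\varrho^2/(q\kappa)\}\le 2e^{-\varrho^2N/3}. \tag{4}
$$

For all neurons of a recurrent network at once, the failure probabilities are multiplied by $N$. The ranges of $\varrho$ and $q$ in [3] lie inside ours. At equal parameters, the number of updates in (3) is smaller than in [3] by the factor $\varrho\epsilon/2$.

The largest admissible parameters are $\varrho=\bar g\epsilon/5$ and $q=(\bar g\epsilon)^2/80$. Condition (i) then reads $N\ge800\ln(2p)/(\bar g\epsilon)^4$. The update bounds in (3) and (4) become $1600/(\bar g\epsilon)^4$ and $64/(\bar g\epsilon)^2$. For fixed $g$, the orders of magnitude in a recurrent network compare as follows.

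| | Ref. [3] | Theorem 1 |
|---|---|---|
| Transition probability | $\epsilon^{8}$ | $\epsilon^{2}$ |
| Updates, any initial state | $\epsilon^{-12}$ | $\epsilon^{-4}$ |
| Updates, balanced initial state | $\epsilon^{-12}$ | $\epsilon^{-2}$ |
| Number of neurons | $\epsilon^{-52}$ | $\epsilon^{-4}\min\{\ln 2p,\ \epsilon^{-2}\}$ |
| Failure probability per neuron, any initial state | $\epsilon^{-52}/N$ | $e^{-N/2}$ |

Condition (ii) also covers large structured tasks for a single neuron. A set of patterns with Vapnik–Chervonenkis dimension $d\ge1$ has $R=O(\sqrt{d/N})$ [12], so $N=O(d\,\epsilon^{-4})$ inputs suffice.

### B. Outline of the proof

#### 1. The distance to the solution is too sensitive

As in [3,4], we compare the weights with the scaled solution $\varrho S$. Put $x=u-\varrho S$. The perceptron argument gains an amount of order $q\kappa N$ in $\|x\|^2$ at each update. However, up to about $qN$ synapses make a jump of size one, and their quadratic contribution swamps this gain. The mean weights do not have this defect, but they do not decide when an update occurs.

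#### 2. Measuring the distance along simple directions

We start from

$$
\tfrac12\|x\|^2=\max_v F(v),\qquad F(v)=v\cdot x-\tfrac12\|v\|^2 .
$$

We admit only test vectors $v$ which are built from zero by elementary moves derived from the patterns. We replace the maximum by a weighted sum $\Phi$ of the terms $e^{F(v)}$, in which each move lowers the weight. The potential $\Phi$ depends only on the actual synaptic state, so correlations between the synapses need not be tracked.

Building a simple approximation by successive corrections is the idea behind weak regularity lemmas [13,14]. Averaging exponentials over a prior is the method of mixtures [15].

#### 3. A test vector can imitate an update

For fixed $v$, the expected change of $e^{F(v)}$ factorizes over the synapses. Its exponent is at most $-\frac34q\kappa N$ plus a remainder which depends on $v$. The moves are chosen so that this remainder is proportional to the first-order change of $F$ under one further move.

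The moved vector already occurs in $\Phi$. The remainder therefore cannot be large on average, and $\Phi$ shrinks in expectation by the factor $e^{-q\kappa N/4}$ at every update. Since $1\le\Phi\le2e^{N/2}$, the updates must end.

#### 4. Arbitrarily large sets

With one move per pattern, the argument costs a term $\ln 2p$ and gives (i). Decomposing the patterns across scales gives (ii). In a recurrent network, every entry of a pattern is a large-margin function of the other entries. This forces $R\le1/(2\epsilon\sqrt N)$ and gives (iii).

### C. Smaller networks do not suffice

Our lower bounds hold for a wider class of rules. In a *gated rule*, a controller which sees the whole past chooses, at each update, a pattern of the task and numbers $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. The synapses with active input then switch independently, from 0 to 1 with probability $\alpha$ and from 1 to 0 with probability $\beta$. The other synapses do not change. Rule (2) is gated for all rates, thresholds and orders of presentation, even if these are adapted during learning.

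Call a state *successful* if some threshold strictly separates the currents of the two classes. Let $P_T$ be the probability of visiting a successful state within $T$ updates.

**Theorem 2.** *Fix $g\in(0,1)$ and let $c_1=10^{-8}$. In (a) and (b), let the initial synapses be independent and identically distributed.*

*(a) Suppose that $p\ge\max\{2,N^3\}$ and $\epsilon^{-2}\ln p\le N\le c_1\bar g^2\epsilon^{-4}\ln p$. There is a task with at most $p$ patterns, $\epsilon$-separable by $S=J^*-g\mathbf 1$ for a binary $J^*$, on which every gated rule has*

$$
P_T\le(T+1)\,p^{-c_1\bar g^2/\epsilon^2}.
$$

*(b) Suppose that $\epsilon$ is small enough, depending on $g$, and that $\bar g^{-2}\epsilon^{-4}\le N\le\epsilon^{-6}/\ln^{13}(1/\epsilon)$. There is a set of patterns, componentwise $\epsilon$-separable with bounded weights, for which every neuron has a successful state. At one of these neurons, every gated rule has*

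$$
P_T\le(T+1)\exp\!\left[-\epsilon^{-4}/\ln^{13}(1/\epsilon)\right].
$$

*(c) Suppose that $\epsilon^2\le c_1\bar g^2$ and $N\ge\epsilon^{-2}\ln(1/\epsilon)$. There is a task with at most $\epsilon^{-3}$ patterns, $\epsilon$-separable with bounded weights, with the following property. Every gated rule which starts at $J=0$ and always uses $\alpha+\beta\le q$ has $P_T\le1/2$ for $T\le c_1\bar g^2/(q\epsilon^2)$.*

Compare these bounds with Theorem 1 at fixed $g$ and $\varrho=\bar g\epsilon/5$. If $p\ge\epsilon^{-15}$, the upper limit on $N$ in (a) already implies $p\ge N^3$. Condition (i) is then sharp up to a constant factor for small $\epsilon$. By (b), condition (iii) is sharp up to logarithmic factors. By (c), the order $1/(q\epsilon^2)$ in (3) is sharp when $q^+=q^-$.

A standard example shows that the order $\epsilon^{-2}$ obtained from (4) is also optimal. Take $k<1/(4\epsilon^2)$ nonconstant rows $H_i$ of a normalized Hadamard matrix, and random signs $y_i$. The patterns $(\mathbf 1+H_i)/2$ with outputs $(1+y_i)/2$ are $\epsilon$-separated by $S=\sum_iy_iH_i/\sqrt k$. Every on-line learner errs at least $k/2$ times on them with probability at least $1/2$. Since the update bound in (4) equals $4/(5q)$, it cannot hold for $q$ much larger than $\epsilon^2$.

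### D. Patterns which are not separable

Let the task be arbitrary. Fix $S$ with $\|S\|^2\le N$ and a threshold $\theta$, and define the margin deficit

$$
\Lambda(\xi)=\max\{0,\ \epsilon+\delta-(2z-1)(\xi\cdot S/N-\theta)\}.
$$

Choose the parameters as in Theorem 1, with $q^+=q^-$, and assume (i) or (ii). With probability at least $1-2e^{-N/2}$, the number $n_t$ of updates up to time $t$ satisfies, for all $t$,

$$
n_t<\frac4{q\kappa}+\frac4{\bar g\epsilon}\sum_{\text{updates up to }t}\Lambda(\xi). \tag{5}
$$

This is an analog, for binary synapses, of the perceptron bounds for inseparable data [16]. It is proved in Appendix B 7.

## IV. DISCUSSION

### A. Storing and learning

With bounded weights, a binary solution can keep a margin of order $\epsilon$. On the tasks of Appendix A, forgetting limits the margin which the stochastic rule builds up to order $\epsilon^2$. In both cases the margin competes with the noise level $R$ of the currents.

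This explains why storing is possible for $R\ll\epsilon$, whereas the guarantee for learning needs $R\ll\epsilon^2$. In a recurrent network with bounded weights, order $\epsilon^{-4}$ neurons ensure that a binary solution exists. Nearly $\epsilon^{-6}$ neurons can be needed for the rule to find one in polynomial time.

### B. The role of recurrence

Fix a small $\epsilon$ in Theorem 2(a) and let $\ln p$ grow in proportion to $N$. It follows that a single output neuron cannot be guaranteed to learn arbitrarily large separable sets in a bounded number of updates, however large $N$ is.

The argument in [3] treats each neuron in isolation and does not restrict $p$, so it cannot be complete in that generality. The recurrent statement of [3] is nevertheless true, by Theorem 1(iii). Our proof uses the separability of the other neurons' tasks, and it does not rely on the estimates of [3].

### C. Remaining questions

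We have not determined the optimal dependence on $g$, the logarithmic factor in Theorem 2(b), or the exact dependence on $p$ when $p<N^3$. The lower bounds do not cover synapses with hidden states or rules which modify synapses with silent input.

## APPENDIX A: LEARNING FAILS IN SMALLER NETWORKS

### 1. A task with a weak signal

In all parts of Theorem 2 we have $\epsilon\le1/20$ and $\epsilon N\ge1$. Put $b=\lceil4\epsilon N\rceil$ and $k=\lfloor N/(4b)\rfloor$. Then

$$
4\epsilon N\le b\le5\epsilon N,\qquad \frac1{40\epsilon}\le k\le\frac1{16\epsilon}.
$$

Choose disjoint blocks $A_1^\pm,\dots,A_k^\pm$ of $b$ inputs each, with unions $A^\pm$. The remaining $M\ge N/2$ inputs form the set $B$. A family $\mathcal B\subset\{0,1\}^B$ will be specified separately for each part.

A pattern consists of any $\eta\in\mathcal B$ on $B$, one silent block, and $2k-1$ fully active blocks. Its output is 1 if the silent block lies in $A^-$, and 0 otherwise. The vector $S$ which equals $\pm1$ on $A^\pm$ and 0 on $B$ gives $\xi\cdot S=(2z-1)b$. The task is therefore $\epsilon$-separable with bounded weights.

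Write $J(A)=\sum_{j\in A}J_j$, and define

$$
X=J(A^+)-J(A^-),\qquad \Delta(J)=\max_{\eta,\eta'\in\mathcal B}\ \sum_{j\in B}(\eta_j-\eta_j')u_j .
$$

Let $J$ be successful. Compare the pattern which has $A_i^-$ silent and the smallest current from $B$ with the pattern which has $A_i^+$ silent and the largest current from $B$. This gives $J(A_i^+)-J(A_i^-)\ge\Delta(J)$. Summing over $i$, we obtain

$$
X\ge k\,\Delta(J)\quad\text{for every successful }J. \tag{A1}
$$

### 2. Forgetting keeps the signal small

Consider a gated rule with $\alpha+\beta\le q\le1$ and independent, identically distributed initial synapses. Index time by updates, and pad with $\alpha=\beta=0$ if the rule stops. We claim that, for $H\ge2b$,

$$
\mathcal P\Big\{\max_{t\le T}X_t\ge H\Big\}\le(1+qT)\,e^{-H^2/(8N)}. \tag{A2}
$$

Since $X\le N/4$, we may assume $H\le N$. Put $\lambda=(H-b)/N\in(0,1]$ and $K=e^{\lambda b+\lambda^2N/2}$.

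In one update let $Q=\alpha+\beta$. An active synapse has the mean increment $\alpha-QJ_j\in[-Q,Q]$. If all blocks were active, $X$ would have the mean increment $-QX$. The silent block changes this by at most $Qb$.

At most $N/2$ synapses contribute to $X$. They switch independently, each with probability at most $Q$. We use $e^y\le1+y+y^2$ for $|y|\le1$, and then convexity, to obtain

$$
\mathbb E\big[e^{\lambda X_{t+1}}\mid\text{past}\big]\le e^{(1-Q)\lambda X_t}K^{Q}\le(1-Q)e^{\lambda X_t}+QK .
$$

Thus $e^{\lambda X_t}-tqK$ is a supermartingale. The variable $X_0$ has mean zero, so Hoeffding's lemma gives $\mathbb Ee^{\lambda X_0}\le e^{\lambda^2N/16}\le K$.

Stop at time $T$ or at the first passage above $H$, whichever comes first. The probability in (A2) is then at most

$$
(1+qT)Ke^{-\lambda H}=(1+qT)e^{-(H-b)^2/(2N)}.
$$

Since $H-b\ge H/2$, the claim follows.

### 3. Proof of part (a)

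The hypotheses imply $\epsilon\le10^{-4}$ and $\ln p\ge10$. Put $\ell=\lfloor(\ln p)/10\rfloor$, so that $(\ln p)/20\le\ell\le M$ and $24^\ell\le p^{1/3}$. Draw $24^\ell M$ independent uniform vectors $\sigma\in\{\pm1\}^B$, and let $\mathcal B$ consist of the vectors $(\mathbf 1\pm\sigma)/2$. The task has at most $4k\,24^\ell M\le N^2p^{1/3}\le p$ patterns.

Fix $J$ on $B$, and split $B$ into $\ell$ groups of size at least $M/(2\ell)$. The sum $Z=\sum\sigma_ju_j$ over one group is symmetric. It satisfies $\mathbb EZ^2\ge\bar g^2M/(2\ell)$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives

$$
\mathcal P\Big\{Z\ge\bar g\sqrt{M/(4\ell)}\Big\}\ge\frac1{24}.
$$

Hence a single $\sigma$ satisfies $\sum_{j\in B}\sigma_ju_j\ge\bar g\sqrt{\ell N/8}$ with probability at least $24^{-\ell}$. All the drawn vectors miss this event with probability at most $e^{-M}$. A union bound over the $2^M$ states shows that, except with probability $(2/e)^M$,

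$$
\Delta(J)\ge\bar g\sqrt{\ell N/8}\quad\text{for all }J. \tag{A3}
$$

Hoeffding's inequality gives $\mathcal P\{|\sigma\cdot\mathbf 1|\ge b/2\}\le2e^{-2\epsilon^2N}\le2/p^2$. Since $(2/e)^M+2/p<1$, we can fix a family which satisfies (A3) and has $|\sigma\cdot\mathbf 1|<b/2$ for all drawn $\sigma$.

Let $J^*$ be the indicator of $A^+$. The contribution of the blocks to $\xi\cdot(J^*-g\mathbf 1)$ is constant within each class, and it is larger by $b$ when $z=1$. The contribution of $B$ differs from $-gM/2$ by less than $b/4$. The gap between the classes thus exceeds $b/2\ge2\epsilon N$, so $J^*-g\mathbf 1$ separates with margin $\epsilon$.

By (A1) and (A3), success requires $X\ge H:=k\bar g\sqrt{\ell N/8}$, where

$$
H^2\ge\frac{\bar g^2N\ln p}{256000\,\epsilon^2}.
$$

The upper limit on $N$ gives $H\ge10\epsilon N\ge2b$. Now (A2) with $q=1$ proves (a).

### 4. A code whose bits can be read linearly

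For part (b), the neurons in $B$ must themselves have separable tasks. In this subsection and the next, $\epsilon$ is sufficiently small. Put

$$
\nu=\lceil\log_2N\rceil,\qquad D=\lfloor\epsilon^{-2}\nu^{-9}\rfloor,\qquad D'=D\nu^4,\qquad t=\sqrt D/(16\nu^4)\ge1 .
$$

Note that $\nu$ is of order $\ln(1/\epsilon)$.

Let $W$ be a uniformly random $D'\times D$ matrix of signs, with rows $W_r$. For $x\in\{\pm1\}^D$ define

$$
y_r=\operatorname{sign}(W_r\cdot x),\qquad \hat x_i=\frac1{\mu D'}\sum_rW_{ri}y_r,\qquad \mu=\frac1D\,\mathbb E\big[\,|W_1\cdot x|\ \big|\ |W_1\cdot x|>t\big].
$$

The number $\mu$ does not depend on $x$. Since $\mathbb E|W_1\cdot x|\ge\sqrt{D/3}$, we have $1/(2\sqrt D)\le\mu\le1$. Call $x$ *good* if

$$
|W_r\cdot x|>t\ \text{ for all }r,\qquad |\hat x_i-x_i|\le\frac1{6\nu}\ \text{ for all }i. \tag{A4}
$$

Each value of $W_r\cdot x$ has probability at most $1/\sqrt D$. A row therefore violates the first condition with probability at most $(t+1)/\sqrt D\le1/(8\nu^4)$. All rows satisfy it with probability at least $(7/8)^D$.

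Given this event, the rows remain independent, and by symmetry in $i$ each $x_iW_{ri}y_r$ has mean $\mu$. By Hoeffding's inequality, the second condition then fails with probability at most $2De^{-\nu^2/288}\le1/2$.

We can thus fix a matrix $W$ with at least $\frac12(7/4)^D\ge2^{D/2}$ good vectors. By the Sauer–Shelah lemma [17], a family which shatters no set of more than $D/10$ coordinates has at most $\sum_{i\le D/10}\binom Di<2^{D/2}$ members. Hence there are more than $D/10$ *free* coordinates, on which the good vectors take all combinations of signs.

### 5. Proof of part (b)

*The patterns.* The set $B$ contains the output neuron, whose activity is $z$ and whose input to itself is zero. The other activities in $B$ are determined by a good vector $x$ and a bit $\tau$, both chosen freely. There are four populations:

- $\lfloor N/(8D)\rfloor$ copies of each bit $(1+x_i)/2$;
- $\lfloor N/(8D')\rfloor$ copies of each bit $(1+y_r)/2$;
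- $\lfloor N/16\rfloor$ copies of $\tau$;
- $\ell=\lfloor D/(30\nu)\rfloor$ groups of $m=2^d$ *probes*, where $N/(16\ell)<m\le N/(8\ell)$.

These populations fit into $B$. Any remaining neurons are always silent.

Each group of probes receives its own $2d+1\le3\nu$ free coordinates. Within a group, denote the corresponding bits $(1+x_i)/2$ by $\chi_1,\dots,\chi_{2d+1}$. The probe with index $a\in\{0,1\}^d$ is active exactly when $\tau=0$ and

$$
\Gamma_a(\chi)=\sum_{i\le d}a_i\chi_i-\sum_{i>d}\chi_i+\tfrac12>0 .
$$

*Separability.* For each neuron we give an affine function of the other activities, with coefficients in $[-1,1]$, which has the correct sign and modulus above $\epsilon N$.

The output neuron was treated in Appendix A 1, and silent neurons need only a constant. A neuron in a block $A_i^\pm$, or a copy of $\tau$, sums the other members of its block and subtracts half their number.

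A copy of $y_r$ puts the weight $W_{ri}$ on every copy of $x_i$. By (A4), its margin is at least $Nt/(32D)\ge\epsilon N\sqrt\nu/512>\epsilon N$.

Each $\hat x_i$ is an affine function of the copies of $y$, with coefficients of modulus at most $32/(\mu N)$. A copy of $x_i$ uses $\mu N\hat x_i/32$, whose modulus is at least $5\mu N/192$.

A probe uses

$$
\frac{\mu N}{48\nu}\,\Gamma_a(\hat\chi)-\lfloor N/16\rfloor\,\tau,\qquad\hat\chi_i=\frac{1+\hat x_i}2 .
$$

We have $|\Gamma_a(\chi)|\ge1/2$, and $|\Gamma_a(\hat\chi)-\Gamma_a(\chi)|\le1/4$ by (A4). For $\tau=0$ the margin is therefore at least $\mu N/(192\nu)$. For $\tau=1$ the expression is at most $N/48-\lfloor N/16\rfloor<-\epsilon N$, because $\Gamma_a(\hat\chi)\le d+1\le\nu$. Since $\mu\ge\epsilon\nu^{9/2}/2$, all these margins exceed $\epsilon N$.

*Binary solutions exist.* Take any neuron, with its vector $S\in[-1,1]^N$, and draw independent $J_j\in\{0,1\}$ with means $g+\bar gS_j$. Symmetrization, contraction and the bound (B9) below give

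$$
\mathbb E\max_{\xi,\xi'}\,(\xi-\xi')\cdot(J-\mathbb EJ)\le2NR\le\sqrt N/\epsilon\le\bar g\epsilon N.
$$

The mean weights $\bar gS$ separate the classes with a gap above $2\bar g\epsilon N$. Hence some $J$ is successful.

*The rule does not find them.* Fix a state $J$ of the output neuron. For $\tau=0$, a group of probes contributes

$$
f(\gamma,s)=\sum_au_a\,1\{a\cdot\gamma\ge s\}
$$

to $\xi\cdot u$. Here $\gamma=(\chi_1,\dots,\chi_d)$ and $s=\sum_{i>d}\chi_i\in\{0,\dots,d+1\}$ can be chosen freely, and $f(\gamma,d+1)=0$. The familiar expansion of parity in threshold functions (see [18]) gives

$$
\sum_a(-1)^{a\cdot\gamma}u_a=f(\gamma,0)+2\sum_{s=1}^d(-1)^sf(\gamma,s).
$$

By Parseval's identity, the left side has modulus at least $\bar g\sqrt m$ for some $\gamma$. Hence $\max f-\min f\ge\bar g\sqrt m/(3\nu)$.

The groups use disjoint free coordinates. Their total contribution therefore varies with $x$ over a range of at least

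$$
\frac{\ell\bar g\sqrt m}{3\nu}\ge\frac{\bar g\sqrt{\ell N}}{12\nu}.
$$

Up to a constant, this total is the difference between the contributions of $B$ for $(x,\tau=0)$ and for $(x,\tau=1)$. Its range is thus at most $2\Delta(J)$, so $\Delta(J)\ge\bar g\sqrt{\ell N}/(24\nu)$.

By (A1), success requires $X\ge H:=c\,\bar g\sqrt N/(\epsilon^2\nu^6)$, with an absolute constant $c>0$. The upper limit on $N$ gives $H\ge2b$. Moreover, $H^2/(8N)\ge\epsilon^{-4}/\ln^{13}(1/\epsilon)$. Now (A2) with $q=1$ proves (b).

### 6. Proof of part (c)

Put $w=\lceil800\epsilon^2N/\bar g\rceil$, and choose $\ell=\lfloor N/(2w)\rfloor\ge\bar g/(3204\epsilon^2)$ disjoint subsets of $B$ of size $w$. Let $\mathcal B$ consist of their indicators and the zero vector. The task has $2k(\ell+1)\le\epsilon^{-3}$ patterns.

By (A2), $X$ reaches $2b$ within $T$ updates with probability at most $(1+\epsilon^{-2})e^{-8\epsilon^2N}\le1/4$.

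A successful state with $X<2b$ has $\Delta(J)<2b/k\le gw/2$, by (A1). Each of the $\ell$ subsets must then contain more than $gw/2$ potentiated synapses. One update potentiates at most $qw$ synapses of $B$ on average. By Markov's inequality, enough potentiations occur with probability at most $2qT/(\ell g)\le1/4$. The two estimates together give $P_T\le1/2$. ∎

## APPENDIX B: PROOF OF THE CONVERGENCE THEOREM

### 1. The gain from an update

Let $s$ be the vector $\varrho S$ with its entries clipped to $[-\bar g,\bar g]$, and put $x=u-s$. Then $x\in[-1,1]^N$ and $\|s\|^2\le\varrho^2N\le\kappa N/5$. Since $y-\bar g\le y^2/(4\bar g)$ for all $y$,

$$
\|\varrho S-s\|_1\le\frac{\varrho^2N}{4\bar g}\le\frac{\varrho\epsilon N}{20}.
$$

For a pattern with output $z$, write $c=z-g$. Then $\bar g\le|c|\le1$, and an update sets $u_j=c$ at the selected active synapses.

Suppose that $\xi$ triggers an update. If $z=1$, then $\xi\cdot u\le\varrho(\theta+\delta)N$, while $\xi\cdot\varrho S>\varrho(\theta+\delta+\epsilon)N$. The case $z=0$ is symmetric. In both cases

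$$
c\,\xi\cdot(u-\varrho S)\le-|c|\varrho\epsilon N .
$$

It follows that

$$
c\,\xi\cdot x+\|s\|^2\le-\tfrac{19}{20}\kappa N+\tfrac15\kappa N=-\tfrac34\kappa N. \tag{B1}
$$

### 2. The potential

A *move* is a pair $m=(d,c)$ with $d\in\mathbb R^N$ and $c\in\{1-g,-g\}$. It maps $v\in[-1,1]^N$ to the vector $T_mv$ with entries $v_j-d_j(c+v_j)$, clipped to $[-1,1]$.

Fix a finite or countable list of moves, with weights $\pi(m)>0$ of total mass at most $1/2$. The list will be chosen in Appendix B 4 and B 5, and it will not depend on $J$.

For a finite word $\omega$ of moves, let $v_\omega$ be the result of applying its moves in order to the zero vector. Let $\pi(\omega)$ be the product of their weights. The empty word has weight 1, and $\sum_\omega\pi(\omega)\le2$. Define

$$
F_J(v)=v\cdot x-\tfrac12\|v\|^2=\tfrac12\|x\|^2-\tfrac12\|x-v\|^2,\qquad\Phi(J)=\sum_\omega\pi(\omega)e^{F_J(v_\omega)} .
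$$

The empty word and the bound $F_J\le N/2$ give

$$
1\le\Phi(J)\le2e^{N/2}. \tag{B2}
$$

For a fixed state $J$, let

$$
\langle f\rangle=\frac1{\Phi(J)}\sum_\omega\pi(\omega)e^{F_J(v_\omega)}f(v_\omega).
$$

For a fixed $c$, define the vector $\psi(v)$ by $\psi_j(v)=(c+v_j)(v_j-x_j)$. Its entries have modulus at most 4.

Since $x$ lies in the cube, clipping does not increase the distance to $x$, and so does not decrease $F_J$. Expanding the square and using $|c+v_j|\le2$, we find for $m=(d,c)$ that

$$
F_J(T_mv)\ge F_J(v)+d\cdot\psi(v)-2\|d\|^2 .
$$

Appending $m$ maps words injectively to words, and it multiplies their weights by $\pi(m)$. Hence

$$
\pi(m)\sum_\omega\pi(\omega)e^{F_J(T_mv_\omega)}\le\Phi(J).
$$

For every state $J$ and every move $m=(d,c)$ in the list, we conclude that

$$
\ln\langle e^{d\cdot\psi}\rangle\le2\|d\|^2+\ln\frac1{\pi(m)}. \tag{B3}
$$

### 3. The effect of one update

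Suppose that $\xi$ triggers an update from $J$ to $J'$, with transition probability $q'\in\{q^+,q^-\}$. Let $c=z-g$, and fix $v\in[-1,1]^N$. We have $|c-u_j|\le1$, and $e^y-1\le y+\frac34y^2$ for $|y|\le1$. Independence of the $\zeta_j$ gives

$$
\begin{aligned}
\mathbb E\,e^{F_{J'}(v)-F_J(v)}&=\prod_j\Big[1+q'\xi_j\big(e^{v_j(c-u_j)}-1\big)\Big]\\
&\le\exp\Big\{q'\sum_j\xi_j\big[v_j(c-u_j)+\tfrac34v_j^2\big]\Big\}.
\end{aligned}
$$

Substituting $u_j=x_j+s_j$, we obtain

$$
v_j(c-u_j)+\tfrac34v_j^2=\psi_j+cx_j-v_js_j-\tfrac14v_j^2\le\psi_j+cx_j+s_j^2 .
$$

Summing over the words and using (B1) yields

$$
\mathbb E\,\Phi(J')\le\Phi(J)\,e^{-3q'\kappa N/4}\,\langle e^{q'\xi\cdot\psi}\rangle. \tag{B4}
$$

It remains to choose the moves so that, for every state and every pattern,

$$
\ln\langle e^{q'\xi\cdot\psi}\rangle\le q'\kappa N/2. \tag{B5}
$$

### 4. One move per pattern

Assume (i). Take the $p$ moves $(\kappa\xi/8,\ z(\xi)-g)$, each with weight $1/(2p)$. Since $8q'/\kappa\le1$, Jensen's inequality and (B3) give

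$$
\ln\langle e^{q'\xi\cdot\psi}\rangle\le\frac{8q'}\kappa\Big(\frac{\kappa^2N}{32}+\ln2p\Big)\le\frac{q'\kappa N}2 .
$$

This is (B5).

### 5. Moves on many scales

Assume (ii). For a finite set $U\subset\mathbb R^N$, let $w(U)=\mathbb E\max_{y\in U}G\cdot y$, where $G$ is a standard Gaussian vector. We use two published theorems, in which $L_1$ and $L_2$ are absolute constants.

- *Bednorz and Latała* ([19], Theorem 1.1). A finite set $U$ with $\mathbb E\max_{y\in U}\sigma\cdot y=\beta$ is contained in a sum $U_1+U_2$, where $\|y\|_1\le L_1\beta$ on $U_1$ and $w(U_2)\le L_1\beta$.
- *Talagrand's majorizing measure theorem* [20]. A finite set $U$ has subsets $V_k$, $k\ge0$, with $|V_k|\le2^{2^k}$ and $\sum_k2^{k/2}\operatorname{dist}(y,V_k)\le L_2w(U)$ for all $y\in U$.

Apply the first theorem to $\mathcal C$. Keep one decomposition per pattern, so that $U_2$ is finite. Apply the second theorem to $U_2$, taking $V_k=U_2$ for large $k$. Finally, clip all points of $U_2$ to $[0,1]^N$. This increases neither their mutual Euclidean distances nor their $\ell_1$ distances to the patterns.

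Put $L=L_1L_2$ and $R=R(\mathcal C)$. Each $\xi\in\mathcal C$ now has a point $b\in[0,1]^N$ and points $b_k\in V_k\subset[0,1]^N$, equal to $b$ for large $k$, such that

$$
\|\xi-b\|_1\le LRN,\qquad\sum_{k\ge1}2^{k/2}\|b_k-b_{k-1}\|\le3LRN. \tag{B6}
$$

The second bound follows from the triangle inequality and $1+\sqrt2<3$.

Set $c_0=1/(152L)$, and define $k_0\ge0$ by $2^{k_0}\le\kappa^2N/256<2^{k_0+1}$. For both values of $c$, we take the following moves:

- on level $k_0$, the vectors $d=\kappa y/8$ with $y\in V_{k_0}$;
- on level $k>k_0$, the vectors $d=2^{k/2}(y-y')/\|y-y'\|$ with $y\in V_k$, $y'\in V_{k-1}$ and $y\ne y'$.

Level $k$ has at most $2^{2^{k+1}}$ moves, and we give each the weight $2^{-2^{k+2}}$. The total mass is at most $\sum_{k\ge0}2^{-2^{k+1}}<1/2$, and $\ln(1/\pi)\le3\cdot2^k$ on level $k$. Thus (B3) gives

$$
\ln\langle e^{d\cdot\psi}\rangle\le\begin{cases}11\kappa^2N/256&\text{on level }k_0,\\ 5\cdot2^k&\text{on level }k>k_0.\end{cases} \tag{B7}
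$$

By telescoping, $q'b=\sum_{k\ge k_0}a_kd_k$. This is a finite sum, $d_k$ is a move vector of level $k$, and

$$
a_{k_0}=\frac{8q'}\kappa\le\frac12,\qquad a_k=q'2^{-k/2}\|b_k-b_{k-1}\|\quad(k>k_0).
$$

Terms with $a_k=0$ are omitted. By (B6), $\sum_{k>k_0}2^ka_k\le3q'LRN$. In particular,

$$
\sum_{k>k_0}a_k\le\frac{3q'LRN}{2^{k_0+1}}\le\frac{48LR}\kappa<\frac12 .
$$

The $a_k$ therefore sum to at most 1, and Hölder's inequality applies. Together with (B7) and $|(\xi-b)\cdot\psi|\le4LRN$, it gives

$$
\begin{aligned}
\ln\langle e^{q'\xi\cdot\psi}\rangle&\le4q'LRN+\sum_{k\ge k_0}a_k\ln\langle e^{d_k\cdot\psi}\rangle\\
&\le q'N\Big(19LR+\frac{11}{32}\kappa\Big)\le\frac{15}{32}\,q'\kappa N .
\end{aligned} \tag{B8}
$$

This proves (B5) under (ii).

### 6. Componentwise separability bounds the width

Let $\mathcal C$ be componentwise $\epsilon$-separable, with $S^{(i)}_i=0$. Let $\phi(y)$ be $\frac12+y/(2\epsilon)$, clipped to $[0,1]$. Then $\xi_i=\phi(S^{(i)}\cdot\xi/N-\theta_i)$ for all $i$ and all $\xi\in\mathcal C$.

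The contraction principle ([19], Theorem 2.2 and Remark 2.3) states that applying $\lambda$-Lipschitz functions to the coordinates of a set multiplies its Rademacher width by at most $\lambda$. We use it as in the standard margin estimate [21], with the neurons in the role of the sample points:

$$
NR(\mathcal C)\le\frac1{2\epsilon N}\,\mathbb E\max_{\xi\in\mathcal C}\ \xi\cdot\sum_i\sigma_iS^{(i)}\le\frac{\sqrt N}{2\epsilon N}\Big(\sum_i\|S^{(i)}\|^2\Big)^{1/2}.
$$

Consequently,

$$
R(\mathcal C)\le\frac1{2\epsilon\sqrt N}. \tag{B9}
$$

Setting one coordinate to zero does not increase $R$, so (B9) holds for the task of each neuron. With $C_0=\max\{256,\ 1/(4c_0^2)\}$, condition (iii) therefore implies (ii).

### 7. Learning stops

By (B4) and (B5), an update with transition probability $q'$ satisfies

$$
\mathbb E\,\Phi(J')\le e^{-q'\kappa N/4}\,\Phi(J).
$$

This holds for every state and for every pattern which triggers an update in that state. Let $Q_t$ be the sum of the values $q'$ over the updates up to time $t$. Then $\Phi(J^t)e^{\kappa NQ_t/4}$ is a nonnegative supermartingale for every order of presentation.

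Since $\Phi\ge1$, the maximal inequality for nonnegative supermartingales gives, for every $y>0$,

$$
\mathcal P\{n\ge y\}\le\mathbb E\,\Phi(J^0)\;e^{-q\kappa Ny/4}. \tag{B10}
$$

Taking $y=4/(q\kappa)$ and using (B2) proves (3).

For a balanced initial state, the $u_j$ are independent and centered, and each ranges over an interval of length one. Hoeffding's lemma gives

$$
\mathbb E\,e^{F_{J^0}(v)}\le\exp\!\big(-\tfrac38\|v\|^2-v\cdot s\big)\le e^{2\|s\|^2/3}.
$$

Thus $\mathbb E\,\Phi(J^0)\le2e^{2\varrho^2N/3}$. Taking $y=4\varrho^2/(q\kappa)$ in (B10) proves (4), and completes the proof of Theorem 1.

Under (i) or (ii), separability entered only through (B1). Without it, the right side of (B1) increases by at most $\varrho\Lambda(\xi)N$. For $q^+=q^-=q$, the process

$$
\Phi(J^t)\exp\Big[qN\Big(\frac{\kappa n_t}4-\varrho\sum_{\text{updates up to }t}\Lambda(\xi)\Big)\Big]
$$

is then a nonnegative supermartingale. By (B2), it stays below $e^N$ at all times, except with probability $2e^{-N/2}$. Since $\Phi\ge1$, this proves (5). ∎

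---

[1] M. Tsodyks, Mod. Phys. Lett. B **4**, 713 (1990).

[2] D. J. Amit and S. Fusi, Neural Comput. **6**, 957 (1994).

[3] W. Senn and S. Fusi, Phys. Rev. E **71**, 061907 (2005).

[4] W. Senn and S. Fusi, Neurocomputing **58–60**, 321 (2004); Neural Comput. **17**, 2106 (2005).

[5] A. B. J. Novikoff, in *Proceedings of the Symposium on the Mathematical Theory of Automata* (1962), Vol. 12, p. 615.

[6] S. Venkatesh, J. Comput. Syst. Sci. **46**, 198 (1993).

[7] J. H. Kim and J. R. Roche, J. Comput. Syst. Sci. **56**, 223 (1998).

[8] A. Braunstein and R. Zecchina, Phys. Rev. Lett. **96**, 030201 (2006).

[9] C. Baldassi, A. Braunstein, N. Brunel, and R. Zecchina, Proc. Natl. Acad. Sci. U.S.A. **104**, 11079 (2007).

[10] D. Golovin, D. Sculley, H. B. McMahan, and M. Young, arXiv:1303.4664.

[11] J. Ashbrock and A. M. Powell, arXiv:2008.11117.

[12] R. M. Dudley, Ann. Probab. **6**, 899 (1978); R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, Cambridge, 2018), Sec. 8.3.

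[13] A. Frieze and R. Kannan, Combinatorica **19**, 175 (1999).

[14] L. Trevisan, M. Tulsiani, and S. Vadhan, in *Proceedings of the 24th IEEE Conference on Computational Complexity* (2009), p. 126.

[15] H. Robbins, Ann. Math. Stat. **41**, 1397 (1970).

[16] Y. Freund and R. E. Schapire, Mach. Learn. **37**, 277 (1999).

[17] N. Sauer, J. Comb. Theory A **13**, 145 (1972); S. Shelah, Pac. J. Math. **41**, 247 (1972).

[18] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán, J. Comput. Syst. Sci. **46**, 129 (1993).

[19] W. Bednorz and R. Latała, Ann. Math. **180**, 1167 (2014); arXiv:1305.4292.

[20] M. Talagrand, *The Generic Chaining* (Springer, Berlin, 2005).

[21] P. L. Bartlett and S. Mendelson, J. Mach. Learn. Res. **3**, 463 (2002).
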